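# The Approximability of Integrated Facility Location and Production Planning with Setup Costs

Claude

*Autonomous unpublished manuscript*

**In the uncapacitated facility location and production planning problem, each of $n$ customers is assigned to one facility in a metric space, and each facility solves a concave-cost lot-sizing problem for its customers. Romeijn, Sharkey, Shen, and Zhang asked whether a constant approximation guarantee is possible with setup costs when the facilities have identical or ordered production and holding costs. We show that it is not, unless P = NP. For identical costs we give a randomized $O(\log n)$-approximation algorithm, which extends to ordered costs when the customers' total demands are within a polynomial factor of each other. Unless NP has quasi-polynomial-time algorithms, a guarantee of $O(\log^{1-\epsilon} n)$ is impossible for every $\epsilon>0$, even for facilities on a line with one setup cost and one holding cost. The general problem is harder than set cover: it has no $O(\log n)$-approximation algorithm unless P = NP. We give an $O(\log^2 n)$-approximation algorithm for it and show that the exponent 2 cannot be lowered unless NP has quasi-polynomial-time algorithms.**

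**Keywords:** facility location; lot-sizing; setup costs; approximation algorithms; hardness of approximation

## 1. INTRODUCTION

Assigning customers to plants determines both shipping costs and the demand streams that the plants must produce. When production involves setups, customers whose demands fall at compatible times are cheap to serve together, and they need not be close to one another. Romeijn et al. [17] captured this tension in the *uncapacitated facility location and production planning* (UFLPP) problem. In this article, we determine its approximability up to a factor of $\log^\epsilon n$, under a standard complexity assumption, both in general and when all facilities use the same technology.

An instance has $m$ facilities, $n$ customers, and $T$ periods. Customer $j$ has a demand vector $\mathbf d_j=(d_{j1},\dots,d_{jT})\ge0$ with total $d_j>0$. We write $\Delta=\max_j d_j/\min_j d_j$. Facility $i$ has an opening cost $f_i\ge 0$. The unit connection costs $c_{ij}$ are distances in a metric space, where several facilities and customers may share a location. The production and holding cost functions $P_{it}$ and $H_{it}$ are concave, nondecreasing, zero at zero, and computable in polynomial time. All data are rational. The cost of meeting a demand vector $b$ at facility $i$ is

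$$G_i(b)=\min\Big\{\sum_{t=1}^T\big(P_{it}(p_t)+H_{it}(I_t)\big):\ I_{t-1}+p_t=b_t+I_t,\ I_0=0,\ p,I\ge0\Big\}.$$

Let $g_i(S)=G_i(\sum_{j\in S}\mathbf d_j)$. The UFLPP problem is to partition the customers into sets $S_1,\dots,S_m$ so as to

$$\text{minimize}\quad\sum_{i:\,S_i\neq\emptyset}\Big(f_i+g_i(S_i)+\sum_{j\in S_i}d_jc_{ij}\Big).$$

An instance is *facility-invariant* if $P_{it}$ and $H_{it}$ do not depend on $i$. It is *ordered* if $P_{it}\le P_{i't}$ and $H_{it}\le H_{i't}$ pointwise whenever $i<i'$. Neither class restricts the opening costs. We call an instance *uniform* if $f_i=0$, $H_{it}(I)=I$, and $P_{it}(p)=K$ for all $i$, $t$, and $p>0$. In a uniform instance, every facility faces the same stationary Wagner–Whitin model [24].

The metric uncapacitated facility location problem has had constant guarantees since the work of Shmoys et al. [19]. The lower bound of 1.463 due to Guha and Khuller [9] has recently been essentially matched [10]. For the UFLPP problem, Romeijn et al. [17] proved set cover hardness in general and a guarantee of 1.52 when all customers follow one seasonal pattern. They also obtained constant guarantees for facility-invariant and ordered instances with *linear* costs, the latter through the algorithm of Shmoys et al. [18]. They asked whether these two classes still have constant guarantees once setup costs are included.

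The closest later work concerns submodular facility costs. Svitkina and Tardos [20] gave an $O(\log n)$-approximation algorithm for this setting, and Abbasi et al. [1] obtained $O(\log\log n)$ when all facilities share one submodular function. Elmachtoub et al. [5] proved a matching lower bound for matroid rank functions in the value-oracle model. Lot-sizing costs, however, are not submodular. In a uniform instance with $K=2$ and three customers, where customer $t$ needs one unit in period $t$, we have $g(\{1,2\})+g(\{2,3\})=6<7=g(\{2\})+g(\{1,2,3\})$.

We show that this difference changes the approximability exponentially. Uniform instances on a line have no constant guarantee unless P = NP, which answers the question of [17] for both classes. They have no $O(\log^{1-\epsilon}n)$ guarantee unless $\mathrm{NP}\subseteq\mathrm{QP}$, where QP denotes deterministic quasi-polynomial time. For general instances, this hardness multiplies with that of set cover. We complement both bounds with algorithms for arbitrary concave costs. Table 1 summarizes the results.

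**TABLE 1.** Approximability of related problems. The last three lower bounds hold for every fixed $\epsilon>0$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.

| Reference | Problem | Guarantee | Lower bound |
|---|---|---|---|
| [17] | Linear, facility-invariant or ordered | Constant | |
| [17] | Seasonal demands | 1.52 | |
| [17] | General | | As for set cover |
| [1, 5] | Common submodular cost | $O(\log\log n)$ | $\Omega(\log\log n)$, value oracle |
| This article | Facility-invariant | $O(\log n)$, randomized | $\log^{1-\epsilon}n$ |
| This article | Ordered | $O(\log(n\Delta))$, randomized | $\log^{1-\epsilon}n$, even if $\Delta\le n$ |
| This article | General | $2(1+\ln n)^2$ | $\log^{2-\epsilon}n$ |

Our reduction starts from Khot's hardness result for graph coloring [12]. Mastrolilli and Svensson [13] used that result in a multilevel reduction to job shop scheduling, and Halperin and Krauthgamer [11] obtained $\log^{2-\epsilon}n$ hardness for the group Steiner problem by stacking copies of a hard problem. We follow this general strategy. Our two hierarchies, one in space and one in time, cross like the dyadic rectangles of Pach and Tardos [15]. The new ingredient is an encoding in which one setup takes part in the solutions of many coloring instances, while each violation requires a setup of its own.

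Our algorithms use prices for lot-sizing. With linear holding costs, such prices are known from the study of lot-sizing games (see van den Heuvel et al. [21], Chen and Zhang [3], and Gopaladesikan et al. [7]). We give a direct proof that allows concave holding costs.

We will use the following standard facts. The problem defining $G_i(b)$ has an optimal plan that produces only when the entering inventory is zero, and it can be solved in polynomial time [22, 23]. Consequently, $G_i(b)$ is the minimum, over all ways of choosing one production period $s(t)\le t$ for each period $t$, of a nondecreasing concave function of $b$. Thus $G_i$ is nondecreasing and concave, and hence subadditive, as one also sees by adding plans.

Section 2 proves the lower bounds, Section 3 develops the algorithms, and Section 4 concludes.

## 2. HARDNESS OF APPROXIMATING THE UFLPP PROBLEM

Both lower bounds come from one construction. For each sequence of $D$ questions about a graph, the horizon contains a binary tree of nested time windows. A single setup lies in one window of each depth, so it can be read as a sequence of $D$ answers. The customers of level $k$ test the $k$th answers. If the graph is colorable, one setup per tree at each facility suffices for all $D$ levels. If it is not, many windows must have setups in both of their children, or many more trees must be occupied.

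### 2.1. A Gap Problem from Graph Coloring

Khot [12] proved that, for every sufficiently large constant $\kappa$, it is NP-hard to distinguish $\kappa$-colorable graphs from graphs with no independent set containing a $\kappa^{-(\log\kappa)/25}$ fraction of the vertices. This holds even if the degree is bounded by a constant depending on $\kappa$ (see also [13]). We use the following consequence.

**Lemma 2.1** ([12]). *For each integer $r\ge2$ there are integers $\kappa,\mu\ge2$ and a polynomial-time map from 3SAT formulas $\varphi$ to graphs $(V,E)$ of maximum degree at most $\mu$ with the following properties. If $\varphi$ is satisfiable, the graph is $\kappa$-colorable. Otherwise, every independent set has at most $|V|/(2\kappa^r)$ vertices.*

Let $N=|V|$. Taking disjoint copies, we may assume $N\ge\max\{3,|\varphi|\}$. We may also assume $E\ne\emptyset$. Fix an integer $\ell\ge1$ and define

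$$D=\kappa^{r\ell},\qquad \eta=\frac1{\mu\kappa^r},\qquad Q=\{1,\dots,\ell\}\times E,\qquad M=|Q|.$$

We call the elements of $Q$ *questions*. Label the two endpoints of each edge 0 and 1, so that an answer $a\in\{0,1\}$ to the question $(s,e)$ names an endpoint of $e$.

For a tuple $v\in V^\ell$, let $\mathrm{req}(v)$ consist of the pairs $((s,e),a)$ such that $v_s$ is endpoint $a$ of $e$. Note that $|\mathrm{req}(v)|\le M$. A *table* is a set $A\subseteq Q\times\{0,1\}$, and it *accepts* $v$ if $\mathrm{req}(v)\subseteq A$. Let $\beta(A)$ be the fraction of questions to which $A$ contains both answers. We identify a function $Q\to\{0,1\}$ with its table.

**Lemma 2.2.** *If $\varphi$ is satisfiable, there are functions $A_\gamma:Q\to\{0,1\}$, for $\gamma\in\{1,\dots,\kappa\}^\ell$, such that every tuple is accepted by one of them. If $\varphi$ is unsatisfiable, every table $A$ accepts at most a fraction $1/D+\beta(A)/\eta$ of the tuples.*

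**Proof.** Given a proper coloring, let $A_\gamma(s,e)$ name the endpoint of $e$ that has color $\gamma_s$, or an arbitrary endpoint if there is none. A tuple is accepted by $A_\gamma$ when $\gamma$ is its vector of colors.

Now suppose that $\varphi$ is unsatisfiable. The claim is trivial if $\beta(A)>\eta$, so assume otherwise. The accepted tuples form a product $V_1\times\dots\times V_\ell$, where $V_s$ consists of the vertices that $A$ names in coordinate $s$ on all of their edges. Let $\beta_s$ be the fraction of edges $e$ for which $A$ contains both answers to $(s,e)$. Every edge inside $V_s$ is such an edge, and deleting one endpoint of each leaves an independent set. Since $|E|\le\mu N/2$,

$$\frac{|V_s|}{N}\le\frac1{2\kappa^r}+\frac{\mu\beta_s}2 .$$

The average of the right-hand side over $s$ is at most $\kappa^{-r}$. By the inequality of arithmetic and geometric means, the accepted fraction is at most $\kappa^{-r\ell}=1/D$. ■

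### 2.2. The Lot-Sizing Construction

The construction also takes as input a family $\mathcal X$ of sets that covers a ground set $U$. Put

$$R=2DN^\ell|U|,\qquad K=R^D,\qquad C=K\,2^DM^D .$$

Every facility has opening cost zero, setup cost $K$, and unit holding cost 1.

*Windows.* The horizon consists of period 1 followed by one interval $W(\omega,\emptyset)$ of $R^D$ periods for each $\omega\in Q^D$. These intervals are the windows of depth 0. A window $W(\omega,a)$ of depth $k$, where $a\in\{0,1\}^k$, has $R^{D-k}$ periods. If $k<D$, its two *children* $W(\omega,a0)$ and $W(\omega,a1)$ are consecutive intervals that together fill its last $2R^{D-k-1}$ periods. Windows of depth $D$ are single periods.

A *history* of length $k$ is a sequence $\sigma=((q_1,a_1),\dots,(q_k,a_k))$ of questions and answers. Its windows are the $M^{D-k}$ windows $W(\omega,a_1\cdots a_k)$ for which $\omega$ begins with $q_1,\dots,q_k$. Every window belongs to exactly one history. We write $\sigma\cdot(q,a)$ for $\sigma$ extended by $(q,a)$.

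*Facilities.* There is a facility $(X,\gamma,\xi)$ for each $X\in\mathcal X$, $\gamma\in\{1,\dots,\kappa\}^\ell$, and $\xi\in\{0,1\}^D$.

*Customers.* For $k=1,\dots,D$, there is a *level-$k$* customer $(u,\zeta,\sigma,v)$ for each $u\in U$, each bit string $\zeta=(\zeta_{k+1},\dots,\zeta_D)$, each history $\sigma$ of length $k-1$, and each $v\in V^\ell$. This customer *requests* the windows of $\sigma$ and the windows of $\sigma\cdot(q,a)$ for all $(q,a)\in\mathrm{req}(v)$. A request for a window of depth $h$ adds $R^h$ units to the customer's demand in the last period of that window. Customers may also have any demand in period 1.

*Eligibility.* Facility $(X,\gamma,\xi)$ is *eligible* for customer $(u,\zeta,\sigma,v)$ if $u\in X$ and $(\xi_{k+1},\dots,\xi_D)=\zeta$. An assignment is eligible if each customer is assigned to a facility that is eligible for it. We will enforce eligibility in Section 2.3.

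There are $|U|2^{D-1}M^{k-1}N^\ell$ customers of level $k$, and each makes at most $2M^{D-k+1}$ requests. The total number of requests is therefore at most

$$D|U|N^\ell2^DM^D=\tfrac R2\,2^DM^D. \tag{1}$$

**Lemma 2.3.** *If $\varphi$ is satisfiable and $U$ can be covered by $\tau$ sets of $\mathcal X$, then some eligible assignment has production and holding cost at most $3\tau\kappa^\ell C$. Its plans produce only in period 1 and in windows of depth $D$.*

**Proof.** We use the facilities $(X,\gamma,\xi)$ with $X$ in the cover. Each of them sets up in period 1 and, for each $\omega=(q_1,\dots,q_D)$, in the period $W(\omega,a_1\cdots a_D)$ with $a_h=A_\gamma(q_h)\oplus\xi_h$. The setup cost is at most $\tau\kappa^\ell2^D(M^D+1)K\le2\tau\kappa^\ell C$.

Consider a level-$k$ customer $(u,\zeta,\sigma,v)$ with $\sigma=((q_h,a_h))_{h<k}$. Choose a set $X\ni u$ from the cover and a vector $\gamma$ such that $A_\gamma$ accepts $v$. Define

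$$\xi_h=a_h\oplus A_\gamma(q_h)\quad(h<k),\qquad \xi_k=0,\qquad \xi_h=\zeta_h\quad(h>k).$$

Facility $(X,\gamma,\xi)$ is eligible, and it has a setup in every window that the customer requests. We meet each request from that setup.

A request of depth $D$ incurs no holding cost. For a request of depth $h<D$, the setup lies in a child of the requested window, so the holding cost is at most $R^h\cdot2R^{D-h-1}=2K/R$. By (1), the total holding cost is at most $C$. ■

**Lemma 2.4.** *If $\varphi$ is unsatisfiable and every cover of $U$ has at least $\tau'$ sets, then every eligible assignment has production and holding cost at least $\eta D\tau'C/4$.*

**Proof.** Fix an eligible assignment and production plans, and trace each unit of demand to the period in which it is produced. At facility $i$, *mark* every period in which $i$ produces. In addition, if a customer of $i$ requests a window in which $i$ does not produce, mark the last period of that window.

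If such a window has depth $h$, the $R^h$ units of the request are held for at least $R^{D-h}$ periods, at a cost of at least $K$. Different windows are charged to different units. Hence, if $\nu_i$ is the number of marks at $i$, the total cost is at least $K\sum_i\nu_i$. Every window requested by a customer of $i$ now contains a mark at $i$.

Call a history *active* at $i$ if all of its windows contain marks at $i$, and let $\chi_{i\sigma}\in\{0,1\}$ indicate this event. Define the table

$$A_{i\sigma}=\{(q,a):\ \sigma\cdot(q,a)\text{ is active at }i\}.$$

We first bound these quantities in terms of $\nu_i$. Windows of equal depth are disjoint, so for each $k$,

$$\sum_{|\sigma|=k-1}\frac{\chi_{i\sigma}}{M^{k-1}}\le\frac{\nu_i}{M^D}. \tag{2}$$

Call a window *split* if both of its children contain marks. Map each split window to the earliest mark in its second child. This map is injective. Indeed, if a smaller split window had the same image, it would lie inside that second child, and its own first child would contain an earlier mark. Thus there are at most $\nu_i$ split windows over all depths.

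If $|\sigma|=k-1$ and $A_{i\sigma}$ contains both answers to $q$, then the $M^{D-k}$ windows of $\sigma$ whose $k$th question is $q$ are all split. So $\sigma$ has at least $\beta(A_{i\sigma})M^{D-k+1}$ split windows, and

$$\sum_{k=1}^D\ \sum_{|\sigma|=k-1}\frac{\beta(A_{i\sigma})}{M^{k-1}}\le\frac{\nu_i}{M^D}. \tag{3}$$

Now fix $k$, $\zeta$, and a history $\sigma$ of length $k-1$. Let $F(\zeta)$ be the set of facilities with $(\xi_{k+1},\dots,\xi_D)=\zeta$. For a tuple $v$, consider the facilities that serve the customers $(u,\zeta,\sigma,v)$, $u\in U$. Their sets cover $U$, so there are at least $\tau'$ of them. Each such facility $i$ lies in $F(\zeta)$, has $\chi_{i\sigma}=1$, and has a table $A_{i\sigma}$ that accepts $v$. Averaging over $v$ and applying Lemma 2.2 gives

$$\tau'\le\sum_{i\in F(\zeta)}\Big(\frac{\chi_{i\sigma}}D+\frac{\beta(A_{i\sigma})}\eta\Big).$$

Divide this inequality by $M^{k-1}$ and sum over $\zeta$, $\sigma$, and $k$. For each $k$ there are $2^{D-k}$ strings $\zeta$ and $(2M)^{k-1}$ histories, and the sets $F(\zeta)$ partition the facilities. By (2) and (3),

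$$\tau'D2^{D-1}\le\Big(1+\frac1\eta\Big)\sum_i\frac{\nu_i}{M^D}\le\frac2\eta\sum_i\frac{\nu_i}{M^D}.$$

Therefore $K\sum_i\nu_i\ge\eta D\tau'C/4$. ■

### 2.3. Lower Bounds for Uniform and General Instances

We will measure the size of the construction by

$$Z=\big(12D^2N^{2\ell}M\big)^D .$$

For fixed $r$, we have $\ln Z=O(D\ell\ln N)$. We use two choices of parameters.

**(A)** Take $r=2$ and a constant $\ell$. Then $Z$ is polynomial in $N$, and $\eta D^{1-1/r}=\eta\kappa^\ell$ can be made larger than any given constant.

**(B)** Given $\epsilon>0$, fix $r\ge2$ with $3/(r+2)<\epsilon$, and take the smallest $\ell$ with $\kappa^\ell\ge\ln N$. Then $D\le(\kappa\ln N)^r$, so $Z$ is quasi-polynomial in $N$. Moreover, $\ell\ln N\le\kappa^{2\ell}=D^{2/r}$, so $\ln Z=O(D^{1+2/r})$. Hence

$$\eta D^{1-1/r}=\Omega\big((\ln Z)^{1-3/(r+2)}\big),$$

which grows faster than $(\ln Z)^{1-\epsilon}$.

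**Theorem 2.5.** *Consider uniform instances of the UFLPP problem in which all facilities and customers lie on a line, the demands are integers, and $m$, $T$, and all $d_j$ are at most $n$. This class has no polynomial-time algorithm with a constant guarantee unless $\mathrm P=\mathrm{NP}$. For every $\epsilon>0$, it has none with a guarantee of $O(\log^{1-\epsilon}n)$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Proof.** Apply the construction with $|U|=|\mathcal X|=1$, so that $\tau=\tau'=1$. We enforce eligibility through the connection costs. Let

$$Y=3R,\qquad \Theta_k=3KM^{D-k+1}.$$

A level-$k$ customer can be served on its own at a production cost of at most $\Theta_k$ and no holding cost, using one setup per request and one in period 1. Its requests also add up to at most $\Theta_k$ units. We choose its demand in period 1 so that its total demand is $d_j=\Theta_kY^{D-k}$.

Place each facility and each level-$k$ customer at the respective points

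$$2Y^{-D-1}\sum_{h=1}^D\xi_hY^h\qquad\text{and}\qquad 2Y^{-D-1}\sum_{h=k+1}^D\zeta_hY^h .$$

An eligible facility is within distance $4Y^{k-D-1}$ of the customer, so connecting to it costs at most $4\Theta_k/Y$. For an ineligible facility, let $h>k$ be the largest index with $\xi_h\neq\zeta_h$. The two sums then differ by at least $Y^h-\sum_{h'<h}Y^{h'}\ge Y^{k+1}/2$. The distance is thus at least $Y^{k-D}$, and the connection costs at least $\Theta_k$.

Suppose that $\varphi$ is satisfiable. The assignment of Lemma 2.3 has connection cost at most

$$\sum_{k=1}^D2^{D-1}M^{k-1}N^\ell\cdot\frac{4\Theta_k}Y=\frac{6DN^\ell C}{Y}=C .$$

So the optimal cost is at most $4\kappa^\ell C$.

Suppose that $\varphi$ is unsatisfiable, and take any solution. Move each ineligibly assigned customer to an eligible facility. By monotonicity and subadditivity, moving a level-$k$ customer raises the production and holding cost by at most $\Theta_k$, which is no more than its original connection cost. The production and holding cost of the resulting eligible assignment is therefore at most the total cost of the original solution. By Lemma 2.4, the optimal cost is at least $\eta DC/4$.

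The ratio of the two bounds is $\eta D^{1-1/r}/16$. Here $Z=(3R^2M)^D$, which bounds $n$, $m$, $T$, and every $d_j$. We add customers at the point 0, each with one unit of demand in period 1, until $n=Z$. They do not lower the optimum, and they can be served for free in the solution of Lemma 2.3. The instance is built in time polynomial in $Z$. Choices (A) and (B) now give the two claims. ■

Uniform instances are both facility-invariant and ordered, so Theorem 2.5 applies to both classes. For the general problem, we use the gap form of the hardness of set cover.

**Lemma 2.6** ([16]; see also [4]). *There are a constant $c_0>0$ and a polynomial-time map from 3SAT formulas of length $L$ to set cover instances $(U,\mathcal X)$ and integers $\tau\ge1$ with the following properties. If the formula is satisfiable, some $\tau$ sets cover $U$. Otherwise, every cover has at least $c_0\tau\ln L$ sets.*

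**Theorem 2.7.** *The UFLPP problem has no polynomial-time algorithm with a guarantee of $O(\log n)$ unless $\mathrm P=\mathrm{NP}$. For every $\epsilon>0$, it has none with a guarantee of $O(\log^{2-\epsilon}n)$ unless $\mathrm{NP}\subseteq\mathrm{QP}$. Both statements hold even if $m,T\le n$, all opening and connection costs are zero, production costs are fixed-charge plus linear, and holding costs are linear and the same at all facilities.*

**Proof.** Obtain the graph from $\varphi$ as before. Then pad $\varphi$ to a length between $Z$ and $2Z$ by repeating clauses, and apply Lemma 2.6. Use the resulting $(U,\mathcal X)$ in the construction, with $\tau'=c_0\tau\ln Z$. We make two changes to the horizon.

First, delete all periods other than period 1 and the windows of depth $D$. Every period with demand is retained. The unit holding cost between consecutive retained periods is set to the number of original periods that elapse between them. Plans for the new horizon are plans for the old one that produce only in retained periods, and they have the same cost. Thus Lemmas 2.3 and 2.4 remain valid, and only $1+(2M)^D$ periods remain.

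Second, we enforce eligibility as in the set cover reduction of [17]. Fix an integer $\Lambda\ge\eta D\tau'C/4$. For each customer $j$, append a period in which $j$ alone has demand, of one unit. Production in this period is free at the facilities eligible for $j$ and costs $\Lambda$ per unit elsewhere. Carrying inventory into any appended period costs $\Lambda$ per unit. An ineligible assignment then costs at least $\Lambda$, while the optimal cost of an eligible assignment is unchanged.

The optimum is at most $3\tau\kappa^\ell C$ if $\varphi$ is satisfiable, and at least $\eta D\tau'C/4$ otherwise. The ratio of these bounds is

$$\frac{c_0}{12}\,\eta D^{1-1/r}\ln Z .$$

Add customers with one unit of demand in period 1 until $n\ge m,T$. As before, both bounds are preserved. We then have $n\le Z^{c_1}$ for a constant $c_1$ that does not depend on $r$ or $\ell$, and the instance is built in time polynomial in $Z$. With choice (A), the ratio exceeds any prescribed constant multiple of $\ln n$. With choice (B), it grows faster than $(\ln n)^{2-\epsilon}$. ■

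The reductions are deterministic. They therefore also exclude randomized algorithms under the bounded-error versions of the two assumptions.

## 3. APPROXIMATING THE UFLPP PROBLEM WITH CONCAVE COSTS

We now return to arbitrary concave production and holding costs. We first construct linear lower bounds on the functions $g_i$ and use them to define a relaxation. We then round this relaxation in two ways.

### 3.1. Prices and a Linear Relaxation

Fix a facility and omit its index. For a demand vector $b$, let $b^t$ be obtained by setting the entries after period $t$ to zero. Define the prices

$$\pi_t=\frac{G(b^t)-G(b^{t-1})}{b_t}\quad\text{if }b_t>0,\qquad\pi_t=0\quad\text{otherwise}.$$

They are nonnegative and can be computed in polynomial time.

**Lemma 3.1.** *We have $\pi\cdot b=G(b)$, and $\pi\cdot b'\le G(b')$ whenever $0\le b'\le b$.*

**Proof.** The equality is a telescoping sum. For the inequality, take an optimal zero-inventory plan for $b'$. It consists of disjoint blocks $[s,t]$ with $b'_t>0$, where all demand of a block is produced in period $s$. It suffices to show that the cost of each block is at least $\sum_{k=s}^t\pi_kb'_k$.

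The production in period $s$ and the inventories at the ends of periods $s,\dots,t-1$ are positive. By concavity, there are affine upper bounds

$$P_s(p)\le F+u_sp,\qquad H_k(I)\le F_k+h_kI\quad(s\le k<t)$$

that have nonnegative coefficients and are tight at these quantities. Let $u_{k+1}=u_k+h_k$. The cost of the block is $F+\sum_{k=s}^{t-1}F_k+\sum_{k=s}^tu_kb'_k$. Since $b'\le b$, it is enough to prove

$$\sum_{k=s}^t\max\{\pi_k-u_k,0\}\,b_k\le F+\sum_{k=s}^{t-1}F_k. \tag{4}$$

List the periods of $[s,t]$ with $b_k>0$. Consider a maximal run of consecutive listed periods with $\pi_k>u_k$, and let $p$ and $q$ be its first and last periods. Note that $\sum_{k=p}^q\pi_kb_k=G(b^q)-G(b^{p-1})$.

Suppose first that $p$ is the first listed period. We add to an optimal plan for $b^{p-1}$ a plan that produces the demand of the run in period $s$. By subadditivity,

$$\sum_{k=p}^q(\pi_k-u_k)b_k\le F+\sum_{k=s}^{q-1}F_k. \tag{5}$$

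Otherwise, let $o$ be the listed period just before $p$. Then $\pi_o\le u_o$ and $b^{p-1}=b^o$. Let $\lambda=\sum_{k=p}^qb_k$, and let $e_o$ be the $o$th unit vector. Concavity of $y\mapsto G(b^{o-1}+ye_o)$ gives

$$G(b^o+\lambda e_o)\le G(b^o)+\pi_o\lambda\le G(b^o)+u_o\lambda .$$

Carrying these $\lambda$ additional units from period $o$ to the periods of the run costs at most $\sum_{k=o}^{q-1}F_k+\sum_{k=p}^q(u_k-u_o)b_k$. Hence

$$\sum_{k=p}^q(\pi_k-u_k)b_k\le\sum_{k=o}^{q-1}F_k. \tag{6}$$

Inequality (5) is used for at most one run, and different runs use disjoint sets of the terms $F_k$. Summing over the runs proves (4). ■

For a facility $i$ and a set $S$ of customers, let $\pi$ be the prices at $i$ for $b=\sum_{j\in S}\mathbf d_j$. Put $w^{iS}_j=\pi\cdot\mathbf d_j$ for $j\in S$ and $w^{iS}_j=0$ otherwise. Lemma 3.1 and monotonicity give

$$\sum_{j\in S}w^{iS}_j=g_i(S),\qquad\sum_{j\in A}w^{iS}_j\le g_i(A)\quad\text{for every set }A. \tag{7}$$

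Call $(i,i')$ a *comparable pair* if $i'=i$, if the instance is ordered and $i'>i$, or if the instance is facility-invariant. In each case, $g_i\le g_{i'}$. For a budget $B>0$, consider the system

$$\sum_i(f_iy_i+z_i)+\sum_{i,j}d_jc_{ij}x_{ij}\le B, \tag{8}$$

$$\sum_ix_{ij}=1,\qquad0\le x_{ij}\le y_i\le1,\qquad z_i\ge0\qquad\text{for all }i,j, \tag{9}$$

$$z_{i'}\ge\sum_jw^{iS}_jx_{i'j}\qquad\text{for all sets }S\text{ and comparable pairs }(i,i'). \tag{10}$$

By (7), a solution $(S_i)$ of cost at most $B$ yields a feasible point with $z_i=g_i(S_i)$. We do not separate over (10) exactly. Following the approach of Carr et al. [2], we check only the inequalities that the rounding uses.

**Lemma 3.2.** *Suppose that a polynomial-time procedure, given a point satisfying (8) and (9), returns either a violated inequality (10) or a solution of cost at most $\alpha B$. Then there is a polynomial-time $2\alpha$-approximation algorithm. The same holds with expected polynomial time in place of polynomial time.*

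**Proof.** Let $L=\max_j\min_i\{f_i+g_i(\{j\})+d_jc_{ij}\}$. Assigning each customer to its minimizing facility shows that the optimal cost OPT is at most $nL$, and monotonicity gives $\mathrm{OPT}\ge L$. If $L=0$, this assignment is optimal.

Otherwise, for each $B=L,2L,\dots,2^{\lceil\log_2n\rceil}L$, run the ellipsoid method [8] to find a point satisfying (8)–(10). All of these inequalities have polynomial encoding length. We check (8) and (9) directly, use the procedure as the oracle for (10), and stop the run as soon as the procedure returns a solution.

Each run makes polynomially many calls. If $B\ge\mathrm{OPT}$, the system is feasible. The run then stops with a solution, at the latest when the procedure is applied to a feasible point. Some tested budget lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, so the cheapest solution found costs at most $2\alpha\,\mathrm{OPT}$. ■

### 3.2. An Algorithm for General Instances

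**Theorem 3.3.** *The UFLPP problem has a deterministic polynomial-time approximation algorithm with a guarantee of $2(1+\ln n)^2$.*

**Proof.** We give a procedure for Lemma 3.2. Let $h=1+\ln n$. For each facility $i$ and each positive value $\theta$ among $x_{i1},\dots,x_{in}$, check (10) for the pair $(i,i)$ and the set $S=\{j:x_{ij}\ge\theta\}$. If one of these inequalities is violated, return it. Otherwise, (7) gives $\theta g_i(S)\le z_i$ for each such set.

Let $B_i=f_iy_i+z_i+\sum_jd_jc_{ij}x_{ij}$, so that $\sum_iB_i\le B$. By monotonicity, every nonempty set $A$ of customers with $x_{ij}>0$ for all $j\in A$ satisfies

$$f_i+g_i(A)+\sum_{j\in A}d_jc_{ij}\le\frac{B_i}{\min_{j\in A}x_{ij}}. \tag{11}$$

We now assign the customers greedily. Let $J\ne\emptyset$ be the set of unassigned customers, and write $x_i(J)=\sum_{j\in J}x_{ij}$. Since $\sum_ix_i(J)=|J|$, some facility $i$ has $x_i(J)>0$ and $B_i/x_i(J)\le B/|J|$.

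Sort the values $x_{ij}$, $j\in J$, as $\theta_1\ge\theta_2\ge\cdots$. Some $k$ satisfies $k\theta_k\ge x_i(J)/h$, because otherwise these values would sum to less than $x_i(J)$. Assign the first $k$ customers to $i$. By (11), this costs at most $hBk/|J|$.

Over all iterations, the ratios $k/|J|$ sum to at most $h$. By subadditivity, combining groups assigned to the same facility does not increase the cost. The solution therefore costs at most $h^2B$. ■

### 3.3. An Algorithm for Facility-Invariant and Ordered Instances

When the facilities are comparable, the prices at one facility can be charged to the facilities around it. We therefore partition the customers into clusters such that each facility is charged by few clusters. We combine filtering, as in [19], with the random shifts of Miller et al. [14]. The count in Lemma 3.4 uses a harmonic-sum argument like that of Fakcharoenphol et al. [6].

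Let $\mathrm{dist}$ denote the metric on facilities and customers. If only the $c_{ij}$ are given, we use the shortest-path metric that they induce. Define

$$\lambda=\begin{cases}8\lceil1+\log_2n\rceil&\text{for facility-invariant instances,}\\[2pt] 8\lceil3+\log_2(n\Delta)\rceil&\text{for other ordered instances.}\end{cases}$$

Below, "the ordered case" refers to the second line. The algorithm takes a point satisfying (8) and (9).

---

**Clustering Algorithm**

**Step 0:** For each customer $j$, let $\rho_j$ be the smallest integer power of 2 that is at least $\max\{2\sum_ic_{ij}x_{ij},\,B/(nd_j)\}$. Let $N_j=\{i:c_{ij}\le\rho_j\}$, and let $p_j$ be the smallest index with $\sum_{i\in N_j,\,i\le p_j}x_{ij}\ge1/4$.

**Step 1:** For each customer $k$, independently draw an integer $\delta_k\ge0$ with $\Pr(\delta_k\ge s)=2^{-s}$ for $s=0,1,\dots$, and let $\delta^*=\max_k\delta_k$. The *center* of customer $j$ is a customer $k$ that maximizes $\delta_k-\mathrm{dist}(j,k)/\rho_j$.

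**Step 2:** Group the customers into clusters by center. In the ordered case, group them by both center and radius $\rho_j$. For a cluster $S$, let $N(S)=\bigcup_{j\in S}N_j$. Compute

$$\Phi=4\sum_S\sum_{i\in N(S)}(f_iy_i+z_i)+6(2\delta^*+1)B .$$

If $\Phi>2(4\lambda+12\lceil\log_2n\rceil+30)B$, return to Step 1.

**Step 3:** In each cluster $S$, choose a customer $j^*$ with the smallest radius $\rho_j$, or with the smallest index $p_j$ in the ordered case. Let $i^*$ minimize $f_i$ over $\{i\in N_{j^*}:i\le p_{j^*}\}$. Check (10) for $S$ and all comparable pairs $(i^*,i)$. If an inequality is violated, return it. Otherwise, assign $S$ to $i^*$.

---

Markov's inequality gives $\sum_{i\in N_j}x_{ij}\ge1/2$. Hence $p_j$ exists, and

$$\sum_{i\in N_j,\ i\ge p_j}x_{ij}\ge\frac14 . \tag{12}$$

By (8), we also have $\sum_jd_j\rho_j\le6B$ and $B/n\le d_j\rho_j\le4B$. In particular, the radii take at most $3+\log_2(n\Delta)$ distinct values.

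**Lemma 3.4.** *In each execution of Steps 1 and 2, and for each facility $i$, the expected number of clusters $S$ with $i\in N(S)$ is at most $\lambda$.*

**Proof.** The distribution of the shifts satisfies

$$\Pr(\delta_k\ge\theta-2)\le8\Pr(\delta_k>\theta)\qquad\text{for every real }\theta. \tag{13}$$

Suppose that $i\in N_j$ and that $k$ is the center of $j$. Since $\mathrm{dist}(i,j)\le\rho_j$, the triangle inequality gives

$$\delta_k-\frac{\mathrm{dist}(i,k)}{\rho_j}\ge\delta_{k'}-\frac{\mathrm{dist}(i,k')}{\rho_j}-2\qquad\text{for all }k'. \tag{14}$$

In the facility-invariant case, number the customers in order of nondecreasing distance from $i$. Then (14) implies $\delta_k\ge\delta_{k'}-2$ for all $k'<k$, whatever the value of $\rho_j$. Condition on the earlier shifts and apply (13). The probability of this event is at most 8 times the probability that $\delta_k$ strictly exceeds all earlier shifts, and by symmetry the latter is at most $1/k$. The expected number of clusters is therefore at most $\sum_k8/k\le\lambda$.

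In the ordered case, fix a radius $\rho$. Condition on all shifts except $\delta_k$ and apply (13). The probability that (14) holds with $\rho_j=\rho$ is at most 8 times the probability that $k$ is the unique maximizer of $\delta_k-\mathrm{dist}(i,k)/\rho$. These last events are disjoint for different $k$. So each radius contributes at most 8 clusters in expectation. ■

**Lemma 3.5.** *If Step 3 finds no violated inequality, the resulting solution costs at most $\Phi$.*

**Proof.** Fix a cluster $S$ with its choices $j^*$ and $i^*$. The facilities over which $i^*$ was chosen have total $y$-value at least $1/4$. Hence $f_{i^*}\le4\sum_{i\in N(S)}f_iy_i$.

For $j\in S$ and $i\ge p_j$, the pair $(i^*,i)$ is comparable. This is immediate in the facility-invariant case, and in the ordered case it follows from $i^*\le p_{j^*}\le p_j$. Write $w=w^{i^*S}$. By (7), (12), and the inequalities checked in Step 3,

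$$g_{i^*}(S)=\sum_{j\in S}w_j\le4\sum_{j\in S}w_j\sum_{i\in N_j,\ i\ge p_j}x_{ij}\le4\sum_{i\in N(S)}z_i .$$

Let $k$ be the center of the cluster. Each $j\in S$ could have chosen itself as its center, so $\mathrm{dist}(j,k)\le\delta^*\rho_j$. In both cases, $\rho_{j^*}\le\rho_j$. Therefore

$$c_{i^*j}\le\mathrm{dist}(j,k)+\mathrm{dist}(k,j^*)+\rho_{j^*}\le(2\delta^*+1)\rho_j .$$

Sum these bounds over the clusters and use $\sum_jd_j\rho_j\le6B$. Subadditivity accounts for clusters assigned to the same facility. ■

**Theorem 3.6.** *There is a randomized algorithm with expected polynomial running time that always achieves a guarantee of $O(\log n)$ on facility-invariant instances of the UFLPP problem, and of $O(\log(n\Delta))$ on ordered instances.*

**Proof.** We have $\mathbb E[\delta^*]\le\sum_{s\ge1}\min\{1,n2^{-s}\}\le\log_2n+2$. Together with Lemma 3.4 and (8), this gives

$$\mathbb E[\Phi]\le(4\lambda+12\log_2n+30)B .$$

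Thus each draw passes the test in Step 2 with probability at least $1/2$. By Lemma 3.5, the Clustering Algorithm returns either a violated inequality or a solution of cost $O(\lambda)B$. The result follows from Lemma 3.2. ■

## 4. SUMMARY AND CONCLUDING REMARKS

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the smallest exponent $a$ for which the UFLPP problem has an $O(\log^a n)$-approximation algorithm is 2. Under the randomized version of this assumption, the corresponding exponent is 1 for facility-invariant instances and for ordered instances with polynomially bounded $\Delta$. Assuming only $\mathrm P\ne\mathrm{NP}$, the constant guarantees of [17] for linear costs cannot be extended to setup costs, even with identical facilities on a line.

The algorithms use lot-sizing only through the prices in (7). They therefore apply to any monotone, fractionally subadditive facility costs for which such prices can be computed in polynomial time. Theorem 2.5 shows that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, the $O(\log\log n)$ guarantee of [1] for a common submodular cost does not extend to this larger class.

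Two questions remain. The first is to close the gaps of $\log^\epsilon n$ between our upper and lower bounds. The second concerns ordered instances in which $\Delta$ is superpolynomial. For these, our guarantee is $O(\min\{\log(n\Delta),\log^2n\})$, and we do not know whether $O(\log n)$ is possible.
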